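# Nearly Tight Horizon Bounds for Smooth Stochastic Programming with Endogenous Uncertainty and Random Seasons

Claude

*Autonomous unpublished manuscript*

## Abstract

The response to a decision often depends on environmental features, such as the season, which can be observed but not chosen. Liu, Li and Sen left this case outside their coupled learning scheme. We determine, up to logarithmic factors, how many periods any scheme needs to reach $\epsilon$-stationarity in the following model. Decisions lie in the unit ball of $\mathbb R^p$ with $p\ge C\log^2(1/\epsilon)$, and the expected cost has a Lipschitz gradient in decisions and features. Seasons are independent uniform points of $[0,1]^q$, with $q$ fixed. Each lasts $\tau\le p^2\epsilon^{-6}$ periods, and each period allows one noisy experiment. A decision for a specified season takes $p^2\epsilon^{-6-q}$ periods. A policy for a random season takes
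$$p^2\epsilon^{-6-q}\min\{1,\;p^2\epsilon^{-4}/\tau\}^{q/2}+\tau\epsilon^{-q}$$
periods. Thus, with short seasons, running a separate local method in each small cell of the feature space is nearly optimal. At the best season length, the exponent of $1/\epsilon$ falls from $6+q$ to $4+q+4/(q+2)$.

## 1 Introduction

Classical stochastic programming (SP) treats the distribution of the uncertain data as given. In pricing, advertising and similar applications, this distribution reacts to the decision, and the reaction has to be learned by experiment. The Coupled Learning Enabled Optimization (CLEO) algorithm of Liu, Li and Sen [13] learns it locally, alternating regression near the current decision with a trust region step.

In their Section 1.1, those authors separate controllable features, such as the price, from environmental features, such as the season. They note that CLEO applies when data can be generated for the season of interest. They leave open the case in which the season is merely recorded with each observation. The corresponding program is
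$$\underset{x\in X\subseteq\mathbb R^p}{\text{minimize}}\quad f(x,z)\triangleq \mathbf E\big[J(x,\psi(x,z)+\widetilde e)\big],\qquad J(x,\omega)\triangleq c(x)+h(x,\omega)+g(x,\omega).\tag{1}$$
Here $z\in Z\triangleq[0,1]^q$ is the feature vector, the cost $J$ is known, and the regression function $\psi$ is unknown.

One adaptation is to cut $Z$ into cells of side $\epsilon$ and run a local method in each. Such a method takes $\epsilon^{-2}$ steps, each of which needs
$$\tau_0\triangleq\lceil p^2\epsilon^{-4}\rceil$$
observations. The total is $p^2\epsilon^{-6-q}$. This appears wasteful, since neighboring cells have nearly the same objective and could share their progress. We therefore ask: *when the environment cannot be chosen, how much optimization work can be carried from one season to another?*

Under the assumptions of Section 1.1, for small $\epsilon$, dimension $p\ge C\log^2(1/\epsilon)$ and season length $\tau\le p^2\epsilon^{-6}$, we obtain the following answers up to logarithmic factors.

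1. For a specified season, $p^2\epsilon^{-6-q}$ periods are necessary and sufficient.

2. If $\tau\le\tau_0$, the same horizon is needed for a policy that only has to work in a random season. Sharing work among cells cannot improve the exponent.

3. If $\tau\ge\tau_0$, the optimal horizon for a policy is $p^2\epsilon^{-6-q}(\tau_0/\tau)^{q/2}+\tau\epsilon^{-q}$. Its minimum over $\tau$ is $p^2\epsilon^{-4-q-4/(q+2)}$.

The lower bounds apply to every randomized adaptive algorithm, even one that knows all future seasons. They already hold for a scalar response and a linear cost.

### 1.1 Problem setting

Fix $q\ge1$ and $L\ge2$. We consider the instances that satisfy the following assumptions.

**(A1)** The function $\psi$ is twice differentiable near $X\times Z$. The noise $\widetilde e$ has mean zero and compact support, and its law does not depend on $(x,z)$.

**(A2)** The function $h$ is a maximum of finitely many smooth convex functions $h_j$. The functions $c,g,h,\psi$ are $L$-Lipschitz, and $c,g,h_j,\psi$ have $L$-Lipschitz derivatives.

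**(A3)** The set $X$ is the Euclidean unit ball.

**(A4)** On $X\times Z$, the function $f$ is differentiable, $\|\nabla f\|\le L$, and $\nabla f$ is $L$-Lipschitz. Moreover, $\mathbf E[J(x,\psi(x,z)+\widetilde e)^2]\le L^2$.

Assumptions (A1) and (A2) follow [13] with the feature added, and (A3) fixes the feasible set. Assumption (A4) is an extra restriction that the upper bounds need. Removing it enlarges the class, so the lower bounds remain valid without it.

Data are collected as follows.

**(B)** Time is divided into *seasons* of $\tau$ periods. The features of successive seasons are independent and uniform on $Z$. In each period the algorithm sees the current feature $z$, may choose one $x\in X$, and observes $\psi(x,z)+\widetilde e$ with fresh independent noise.

We call the sequence of features the *calendar*. Our cost measure is the *horizon*, the number of periods that elapse, whether or not they are used.

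**Example: Joint production and pricing.** In the example of [13], the decision consists of prices and production quantities, the response is demand, and shortages and surpluses have piecewise linear costs. Let $z$ describe the weather, and let $\tau$ be the number of price experiments available before it changes. If each noise component has a bounded density, expectation removes the kinks. Then (A4) holds on a ball of plans for a suitable $L$.

### 1.2 Literature review

**Decision-dependent uncertainty.** Shen and Liu [15] develop the local regression approach of [13] with adaptive designs. Without features, the bound $O(p^2\epsilon^{-6})$ is obtained by Hikima and Takeda [11] and by Liu, Wan, Ye and Lui [12], who ask for lower bounds. Our subject is the dependence on $q$ and $\tau$.

**Contextual optimization.** Models with both covariates and decision dependence are fitted to historical data in [5, 17, 19]. Kernel-based stochastic approximation for a given context is studied in [6].

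The closest optimality results concern contextual bandits. Running separate algorithms on a partition of the contexts goes back to Hazan and Megiddo [10]; see also Slivkins [16]. Akhavan, Lounici, Pontil and Tsybakov [2] show that this strategy is nearly minimax for regret with Lipschitz or convex losses and one observation per context. Those results do not decide whether the $\epsilon^{-2}$ steps of a nonconvex descent can be shared among contexts. We know of no earlier bound that describes the effect of the season length on this task.

**Derivative-free methods and lower bounds.** We use the gradient estimator of Flaxman, Kalai and McMahan [8] and a standard projected descent analysis [9]. Reusing solutions across related problems is the principle of continuation [3] and learned initialization [1].

Chains of hidden directions are due to Carmon et al. [7] in the nonconvex setting and were combined with noise by Arjevani et al. [4]. The quadratic dimension cost of noisy function values appears in Shamir [14]. Xia and Yuan [18] combine sequential and dimensional hardness, including nested constructions, in a model that permits reuse of a noise sample. Our construction must also keep different features from pooling their information. It does so by alternating common hidden directions with long private sequences of them.

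## 2 The cell and relay algorithms

### 2.1 Notations

Norms are Euclidean or induced by the Euclidean norm, and $\Pi_X$ is the projection onto $X$. The letter $C$ denotes constants that depend only on $q$ and $L$ and may change between occurrences. Let $0<\epsilon\le1/2$ and $\Lambda\triangleq\log(p/\epsilon)$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide factors $C\Lambda^C$.

**Definition 1.** As in [13], stationarity is measured by
$$\chi(x,z)\triangleq\max\{-\nabla_xf(x,z)^\top s:\ x+s\in X,\ \|s\|\le1\}.$$

By (A4), $\chi(x,\cdot)$ is $L$-Lipschitz.

**Definition 2.** An algorithm with horizon $N=\tau S$ runs for $S$ seasons and returns a measurable map $\widehat x:Z\to X$. For a specified $\bar z\in Z$, let $N_{\rm one}(\epsilon,\tau)$ be the least horizon for which some algorithm satisfies
$$\mathbb P\big(\chi(\widehat x(\bar z),\bar z)\le\epsilon\big)\ge3/4$$
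on every instance. Define $N_{\rm pol}(\epsilon,\tau)$ in the same way, with $\bar z$ uniform on $Z$ and independent of the run. In both cases $\bar z$ is called the *target*.

### 2.2 Local linear models

A *local step* from $x\in X$ draws independent uniform unit vectors $v_1,\dots,v_{\tau_0}$. It runs experiments at the feasible points $(1-\epsilon)x+\epsilon v_i$, records the realized costs $Y_i$, and sets
$$\widehat B\triangleq\frac{p}{\epsilon\tau_0}\sum_iY_iv_i,\qquad x^+\triangleq\Pi_X(x-\widehat B/L).$$
The vector $\widehat B$ is a local regression slope with the Gram matrix replaced by its expectation.

**Lemma 3.** Suppose the features of these experiments are fixed in advance and lie within $\sqrt q\,\epsilon$ of $z$. Then
$$\mathbf E\,\chi(x^+,z)^2\le32L\,\mathbf E[f(x,z)-f(x^+,z)]+C\epsilon^2.$$

*Proof.* Let $z_i$ be the feature of experiment $i$. By the divergence theorem, $\mathbf E[pY_iv_i/\epsilon]$ is the average of $\nabla_xf(\cdot,z_i)$ over the ball of radius $\epsilon$ about $(1-\epsilon)x$. Thus $e\triangleq\widehat B-\nabla_xf(x,z)$ has a mean of norm at most $C\epsilon$. Its total variance is at most $p^2L^2/(\epsilon^2\tau_0)$, so $\mathbf E\|e\|^2\le C\epsilon^2$.

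Put $s=x^+-x$. The projection satisfies $(\widehat B+Ls)^\top(y-x^+)\ge0$ for all $y\in X$. This gives $\chi(x^+,z)\le\|e\|+2L\|s\|$. Taking $y=x$ gives
$$f(x^+,z)-f(x,z)\le-\tfrac L2\|s\|^2+\|e\|\|s\|\le-\tfrac L4\|s\|^2+\|e\|^2/L.$$
Hence $\chi(x^+,z)^2\le32L[f(x,z)-f(x^+,z)]+34\|e\|^2$. □

### 2.3 Moves between seasons

Carrying a decision to a feature at distance $r$ can increase its cost by order $r$. A centered random move loses only order $r^2$ on average.

For $0<r\le1$ and $y\in Z$, draw $\eta\sim\mathcal N(0,I_q)$. Obtain $z\in Z$ by replacing each coordinate of $y+r\eta$ with its distance to the nearest even integer. Let $P_r(y,z)$ be the resulting density. This is the transition density of reflected Brownian motion at time $r^2$. It is symmetric, so it preserves the uniform law.

**Lemma 4.** Let $(x,y)$ be random in $X\times Z$, with $y$ uniform. Given $(x,y)$, let $z$ have density $P_r(y,\cdot)$. Then $\mathbf E[f(x,z)-f(x,y)]\le Cr^2$.

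*Proof.* Since $\|z-y\|\le r\|\eta\|$, Taylor's formula bounds the expectation by
$$L\,\mathbf E\|z-y-r\eta\|+Lqr^2/2.$$
Coordinate $a$ of $z-y-r\eta$ has absolute value at most $2r|\eta_a|$. It vanishes unless $y_a$ is within $r|\eta_a|$ of $\{0,1\}$. Its expected absolute value is therefore at most $4r^2$. □

### 2.4 The algorithms

Let $\mathcal Q$ partition $Z$ into $M_0\triangleq\lceil1/\epsilon\rceil^q$ equal cubes. The *cell algorithm* takes $\lceil\epsilon^{-2}\rceil$ local steps in each cube, using only the periods whose features lie there. For each cube it returns a uniformly chosen new iterate.

When $\tau_0\le\tau\le p^2\epsilon^{-6}$, the following algorithm passes decisions between seasons. Rejection sampling turns the independent arrivals into the moves of Lemma 4.

**Algorithm 1 (Relay)**

1. Set $b=\lfloor\tau/\tau_0\rfloor$, $r=\epsilon\sqrt b$, $W=\lceil1/r\rceil^q$ and $K=\lceil C_0(M_0+W/r^2)\rceil$, where $C_0$ is a large constant.
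2. For $w=1,\dots,W$, set $x^w=0$ and draw $y^w$ independently and uniformly from $Z$.
3. For each visit $i=1,\dots,K$:
   - Put $\nu(z)=W^{-1}\sum_wP_r(y^w,z)$ and $\bar\nu=\max_Z\nu$.
   - Wait until a season is accepted, accepting a feature $z$ with probability $\nu(z)/\bar\nu$. Call the accepted feature $z^i$.
   - Choose $w$ with probability proportional to $P_r(y^w,z^i)$, and set $y^w=z^i$.
   - Take $b$ local steps from $x^w$ in this season. Replace $x^w$ by the last iterate, and store a uniformly chosen new iterate as $\widehat x^i$.
4. On each cube of $\mathcal Q$, return $\widehat x^i$ for a uniformly chosen visit to that cube, or $0$ if there was none.

The guarantees are as follows, with the proof in the Appendix.

**Proposition 5.** Under (A1)–(A4) and (B), for every $p\ge1$ and $1\le\tau\le p^2\epsilon^{-6}$,
$$N_{\rm one}\le Cp^2\epsilon^{-6-q},\qquad N_{\rm pol}\le C\log(1/\epsilon)\Big(p^2\epsilon^{-6-q}\min\{1,\tau_0/\tau\}^{q/2}+\tau\epsilon^{-q}\Big).$$

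## 3 Lower bound analysis

The hard objective contains about $\epsilon^{-2}$ hidden directions, called *keys*, which must be found in order. Most keys are private to a cell of the feature space. A common key becomes visible only after a whole sequence of private keys has been found in a single cell. We make this sequence too long for a few seasons, so every advance requires repeated returns to one cell.

Section 3.1 constructs the objective, and Section 3.2 limits the speed at which keys can be learned. We make no attempt to optimize constants.

### 3.1 A tree of switches with no early stationary point

Take the complete binary tree of height $H$, with leaves at height $0$. Number its leaves $0,\dots,2^H-1$ and its inner nodes $1,\dots,2^H-1$ from left to right. Then leaf $i-1$ is the last leaf of the left subtree of node $i$, and leaf $i$ is the first leaf of its right subtree. The nodes of height greater than $k$ are the multiples of $2^k$.

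The variable is $\xi=(\xi_1,\dots,\xi_H)\in(\mathbb R^d)^H$, with one block for each height. Node $i$ carries a key $u_i\in\mathbb R^d$, called *admissible* if $0.9\le\|u_i\|\le1.1$. Put
$$\langle y\rangle\triangleq\sqrt{1+\|y\|^2},\qquad \kappa\triangleq10^{-13},\qquad\rho_\ell\triangleq2^{\ell/2}\rho_0,$$
where $\rho_0\ge3$ will be fixed in Proposition 7.

Let $\Gamma_\ell$ be the distribution function of a sum of three independent uniform variables, two on $[0,(\rho_\ell-1)/2]$ and one on $[0,1]$. It is $C^2$, rises from $0$ to $1$ on $[0,\rho_\ell]$, and has median $\rho_\ell/2$. Its derivative is an average of translated triangular densities. Hence, with $\bar t=\min\{t,\rho_\ell-t\}_+$,
$$|\Gamma_\ell''|\le\frac C{\rho_\ell^2},\qquad\frac{\bar t-1}{\rho_\ell^2}\le\Gamma_\ell'(t)\le\frac{C\bar t}{\rho_\ell^2},\qquad\min\{\Gamma_\ell(t),1-\Gamma_\ell(t)\}\le\frac{C\bar t^{\,2}}{\rho_\ell^2}.\tag{2}$$

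For a node $i$ of height $\ell$, write $y=\xi_\ell$ and define its *switch* $s_i$ by
$$\theta_i\triangleq u_i^\top y-1-\frac{\|y\|}2-\frac{\|y\|^2}{100\rho_\ell},\qquad s_i\triangleq\Gamma_\ell(\theta_i).\tag{3}$$
Attach the function $-u_i^\top y/\langle y\rangle$ to leaf $i-1$, and attach $0$ to the last leaf. If $F_i^-$ and $F_i^+$ are the functions at the left and right children of node $i$, attach to that node
$$F_i\triangleq(1-s_i)F_i^-+s_i\big(F_i^+-(1+\ell/2)\rho_\ell^2\big).\tag{4}$$
The *plain tree* is the function
$$F\triangleq F_{\rm root}+\kappa\sum_{\ell=1}^H\langle\xi_\ell\rangle.\tag{5}$$

We now add the features. Fix $1\le k\le H$, and put $R\triangleq200\sqrt H\rho_H$ and $\zeta=Rz$. In this section a *cell* is a cube of side $1/\lceil2^{(H-k)/2}\rceil$. For a random target we use the partition of $Z$ into such cells. For a specified target we use a single cell centered at $\bar z$. Let $M$ be the number of cells.

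The *core* of a cell is the concentric cube with $9/10$ of its volume. Cells have side at least $\rho_k$ in the variable $\zeta$. We can therefore choose smooth cutoffs $\phi_j(\zeta)\in[0,1]$, supported inside cell $j$ and equal to $1$ on its core, with
$$\|\nabla\phi_j\|\le C/\rho_k,\qquad\|\nabla^2\phi_j\|\le C/\rho_k^2.$$

Keys of height above $k$ are *common* to all cells. Each cell has its own *private* keys at heights up to $k$. At every node $i$ of height $k$, replace $F_i$ by $\sum_j\phi_j(\zeta)F_{i,j}(\xi)$, where $F_{i,j}$ is built from the keys of cell $j$. Continuing with (4) and (5) gives the *seasonal tree* $F(\xi,\zeta)$. On the core of each cell it is a plain tree.

**Lemma 6.** Suppose all keys are admissible. In either tree, a function attached at height $\ell$ is $C^2$ and takes values in $[2-(\ell+1)\rho_\ell^2,\,2]$. Its gradient and Hessian have norms at most $C(\ell+1)\rho_\ell$ and $C(\ell+1)^2$. At an inner node,
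$$\gamma_i\triangleq F_i^--F_i^++(1+\ell/2)\rho_\ell^2\in[\rho_\ell^2,\ (\ell+1)\rho_\ell^2].$$
The constant $C$ is independent of $\rho_0$, and is absolute for the plain tree.

*Proof.* The claims hold at the leaves, whose gradients have norm at most $1.1$. The bounds on the values and on $\gamma_i$ follow by induction from $\rho_\ell^2=2\rho_{\ell-1}^2$.

Where $\theta_i\ge0$, formula (3) gives
$$1\le\|y\|\le60\rho_\ell,\qquad\theta_i\le\|y\|,\qquad\|\nabla\theta_i\|\le3,\qquad\|\nabla^2\theta_i\|\le2/\|y\|.\tag{6}$$
By (2), $s_i$ is then $C^2$, with $\|\nabla s_i\|\le C/\rho_\ell$ and $\|\nabla^2s_i\|\le C/\rho_\ell^2$. Differentiating (4) yields
$$\nabla F_i=(1-s_i)\nabla F_i^-+s_i\nabla F_i^+-\gamma_i\nabla s_i.\tag{7}$$
Thus height $\ell$ adds at most $C(\ell+1)\rho_\ell$ to the gradient bound. A second differentiation shows that it adds at most $C(\ell+1)$ to the Hessian bound.

The cutoffs have disjoint supports and satisfy the same derivative bounds as a switch of height $k$, so they add terms of the same order. They preserve the interval of values because it contains $0$. Summing over heights completes the proof. □

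The next proposition excludes stationary points until the last switch is engaged, even when other switches are partly engaged. Its proof is in the Appendix.

**Proposition 7.** There is an absolute constant $\rho_0$ such that every plain tree with admissible keys has the following properties.

(a) If $s_{2^H-1}(\xi)=0$, then $\|\nabla F(\xi)\|\ge1/\rho_0$.

(b) If $\|\xi_\ell\|\ge100\rho_H$, then $\xi_\ell^\top\nabla_{\xi_\ell}F(\xi)\ge\|\xi_\ell\|/\rho_0$.

Let $d=\lfloor p/H\rfloor$, and let $x'$ consist of the first $Hd$ coordinates of $x$. With a large constant $C_1$, define
$$\psi(x,z)\triangleq\alpha F(Rx',Rz),\qquad\alpha\triangleq\frac1{C_1H^2R^2},\qquad c=h=0,\qquad g(x,\omega)=\omega.\tag{8}$$
The noise is $\mathcal N(0,\sigma^2)$ conditioned on $[-1,1]$, with $\sigma$ chosen below. In particular $f=\psi$.

**Lemma 8.** With admissible keys, (8) satisfies (A1)–(A4). If $z$ lies in the core of a cell whose last switch vanishes at $Rx'$, then $\chi(x,z)\ge50\alpha\,2^{H/2}$.

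*Proof.* For large $C_1$, Lemma 6 bounds $|\psi|$, $\|\nabla\psi\|$ and $\|\nabla^2\psi\|$ by $1$ on $X\times Z$. The assumptions follow.

For any $y\in X$ we have $\chi(x,z)\ge\frac12\nabla_xf(x,z)^\top(x-y)$. If $\|x'\|\le1/2$, obtain $y$ by moving from $(x',0)$ a distance $1/2$ against the gradient. Proposition 7(a) gives $\chi\ge\alpha R/(4\rho_0)$.

Otherwise some block satisfies $\|\xi_\ell\|\ge R/(2\sqrt H)=100\rho_H$. Obtain $y$ by setting that block of $x$ to zero. Proposition 7(b) gives $\chi\ge50\alpha\rho_H/\rho_0$. Both bounds are at least $50\alpha\,2^{H/2}$. □

### 3.2 The horizon needed to reach a stationary point

Let $H$ be the largest integer with $50\alpha\,2^{H/2}>\epsilon$. Since $\alpha\asymp H^{-3}2^{-H}$, for small $\epsilon$ we have
$$H\asymp\log(1/\epsilon),\qquad2^H\asymp H^{-6}\epsilon^{-2},\qquad\alpha\asymp H^3\epsilon^2.\tag{9}$$
Set $\sigma^{-2}=C_2\Lambda$, with $C_2$ large. The condition $p\ge C\log^2(1/\epsilon)$, for large enough $C$, ensures $d\ge C_2\Lambda$. Define
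$$t_0\triangleq\Big\lfloor\frac{\sigma^2d^2}{100\alpha^2}\Big\rfloor=\widetilde\Theta(p^2\epsilon^{-4}),\qquad t_0\ge1.\tag{10}$$

Many cells may try to learn a key at the same time. We therefore need early success to be exponentially unlikely.

**Lemma 9.** Let $u\sim\mathcal N(0,I_d/d)$. An observer with side information independent of $u$ makes at most $t_0$ adaptive measurements $a_t^\top u+\sigma\eta_t$, where $\|a_t\|\le\alpha$ and the $\eta_t$ are fresh standard normal variables. If the observer then returns $y\in\mathbb R^d$, we have
$$\mathbb P(u^\top y>\|y\|/2)\le2e^{-d/C}.$$

*Proof.* Given the observer's information $\mathcal F$, the vector $u$ is Gaussian with some mean $\mu$ and covariance
$$\Sigma=\Big(dI+\sigma^{-2}\sum_ta_ta_t^\top\Big)^{-1}\preceq I/d.$$
Since $(I+A)^{-1}\succeq I-A$ for $A\succeq0$, we get $\operatorname{tr}\Sigma\ge1-t_0\alpha^2/(\sigma d)^2\ge0.99$. Thus $\|\mu\|>1/4$ implies $\mathbf E[\|u\|^2\mid\mathcal F]>1.05$. By the inequalities of Markov and Jensen, this has probability at most
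$$e^{-0.0105d}\,\mathbf Ee^{0.01d\|u\|^2}=e^{-0.0105d}(0.98)^{-d/2}\le e^{-d/C}.$$
When $\|\mu\|\le1/4$, the event in the lemma implies $(u-\mu)^\top y>\|y\|/4$. This has conditional probability at most $e^{-d/32}$. □

We next define a schedule for releasing keys that depends only on the calendar. Time is divided into *epochs* $a=0,\dots,2^{H-k}-1$. During epoch $a$, let $n_j$ count the completed periods of that epoch with feature in cell $j$, and put
$$I_j\triangleq a2^k+\min\{\lfloor n_j/t_0\rfloor,\ 2^k-1\}.$$
Every epoch except the last ends as soon as some $n_j$ reaches $(2^k-1)t_0$. All counts then restart from zero. The last epoch never ends.

Key $i$ of cell $j$ is *open* if $i\le I_j$, and *closed* otherwise. All cells agree on the status of a common key, and an open key stays open. A cell is *finished* if its last key is open at the horizon.

The following proposition, proved in the Appendix, shows that a successful algorithm must wait for this schedule.

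**Proposition 10.** Let $\epsilon\le1/C$, $p\ge C\log^2(1/\epsilon)$ and $N\le2p^2\epsilon^{-6-q}$. Consider an algorithm with horizon $N$ that may know the calendar, the target and the noise law in advance. Suppose it achieves $\chi\le\epsilon$ at the target with probability at least $3/4$ on every instance (8) with admissible keys. Then the cell of the target is finished with probability at least $3/5$.

Choosing $k$ according to the season length gives the main result. Its proof is also in the Appendix.

**Theorem 11.** Fix $q\ge1$ and $L\ge2$, and assume (A1)–(A4) and (B). There is a constant $C$ such that, for $0<\epsilon\le1/C$, $p\ge C\log^2(1/\epsilon)$ and integers $1\le\tau\le p^2\epsilon^{-6}$,
$$N_{\rm one}(\epsilon,\tau)=\widetilde\Theta\big(p^2\epsilon^{-6-q}\big)\quad\text{for every }\bar z\in Z,$$
and
$$N_{\rm pol}(\epsilon,\tau)=\widetilde\Theta\Big(p^2\epsilon^{-6-q}\min\{1,\tau_0/\tau\}^{q/2}+\tau\epsilon^{-q}\Big).\tag{11}$$
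The lower bounds hold with a scalar response and $J(x,\omega)=\omega$, even if the calendar, the target and the noise law are known in advance.

Writing $\tau=p^2\epsilon^{-4-a}$ in (11) gives three regimes.

| Season length | Exponent of $1/\epsilon$ in $N_{\rm pol}/p^2$ |
|---|---|
| $a\le0$ | $6+q$ |
| $0\le a\le4/(q+2)$ | $6+q-aq/2$ |
| $4/(q+2)\le a\le2$ | $4+q+a$ |

With one feature, for example, the exponent is $7$ for short seasons and $19/3$ at the best season length.

## 4 Conclusions

We have determined, up to logarithmic factors and in the parameter range of Theorem 11, how far coupled learning can be extended to random environmental features. For a specified season, or for seasons no longer than one local step, separate learning in cells has the optimal exponent. Longer seasons allow a policy to share its descent work, and (11) gives the size of the gain.

The matching upper bounds require a smooth expected cost and are proved on the ball. We do not determine the optimal horizon for nonsmooth expected costs, or for fixed $p$ as $\epsilon\to0$.

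## 5 Appendix

**Proof of Proposition 5.** It suffices to reach tolerance $C\epsilon$, since replacing $\epsilon$ by $\epsilon/C$ changes the bounds by constant factors. We run each algorithm on an infinite calendar and then truncate it.

*Cell algorithm.* Fix any $\bar z$ and condition on the calendar. Sum Lemma 3 over the steps in the cube of $\bar z$. Since $|f|\le L$, this gives $\mathbf E\chi(\widehat x(\bar z),\bar z)^2\le C\epsilon^2$. The expected time needed to collect the data for this cube is at most
$$M_0\big(\lceil\epsilon^{-2}\rceil\tau_0+\tau\big)\le Cp^2\epsilon^{-6-q}.$$
Apply Markov's inequality to both quantities, with failure probability $1/8$ each. This bounds both $N_{\rm one}$ and $N_{\rm pol}$ by $Cp^2\epsilon^{-6-q}$.

It remains to analyze the relay algorithm for $\tau\ge\tau_0$. Here $\epsilon\le r\le1$.

*Law of the visits.* Given the past, the accepted pair $(w,z)$ has density $P_r(y^w,z)/W$. Hence the chosen indices are independent and uniform. Given these indices, the positions $y^1,\dots,y^W$ follow independent stationary chains with kernel $P_r$. In particular, they are independent and uniform before each visit.

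*Stationarity at the visits.* The potential $\sum_wf(x^w,y^w)$ has absolute value at most $LW$. By Lemma 4, each move increases its expectation by at most $Cr^2$. Summing Lemma 3 over all $Kb$ steps gives
$$\frac1K\sum_i\mathbf E\chi(\widehat x^i,z^i)^2\le C\Big(\frac W{Kb}+\frac{r^2}b+\epsilon^2\Big)\le C\epsilon^2.\tag{12}$$

*Coverage.* Let $\widehat\pi(Q)$ be the fraction of visits in $Q\in\mathcal Q$. The kernel $P_r$ has the orthogonal eigenbasis $\prod_a\cos(\pi n_az_a)$, $n\in\mathbb N_0^q$, with eigenvalues $\lambda_n=e^{-\pi^2r^2\|n\|^2/2}$. The functions $\sqrt{M_0}\,\mathbf 1_Q$ are orthonormal. For a stationary chain $(y_t)$, Bessel's inequality therefore gives
$$0\le M_0\sum_Q\operatorname{Cov}\big(\mathbf 1_Q(y_0),\mathbf 1_Q(y_t)\big)\le\sum_{n\ne0}\lambda_n^t\qquad(t\ge1).$$
At $t=0$ the middle expression equals $M_0-1$. Also $\sum_n\lambda_n\le(1+1/r)^q$, and $1-\lambda_n\ge r^2/2$ for $n\ne0$. Conditioning on the indices and using Cauchy–Schwarz, we obtain
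$$\Big(\mathbf E\sum_Q\big|\widehat\pi(Q)-M_0^{-1}\big|\Big)^2\le\frac1K\Big(M_0+2\sum_{n\ne0}\frac{\lambda_n}{1-\lambda_n}\Big)\le\frac C{C_0}.\tag{13}$$

Call a visit bad if $\chi(\widehat x^i,z^i)>A\epsilon$. Let $\beta(Q)$ be the fraction of visits to $Q$ that are bad, with $\beta(Q)=1$ if there is no visit. At tolerance $(A+L\sqrt q)\epsilon$, the policy fails with probability at most
$$\mathbf E\sum_Q\frac{\beta(Q)}{M_0}\le\mathbf E\sum_Q\widehat\pi(Q)\beta(Q)+\mathbf E\sum_Q\big|\widehat\pi(Q)-M_0^{-1}\big|.$$
By (12) and (13), this is at most $1/8$ for large constants $A$ and $C_0$.

*Waiting time.* Given the positions, a visit takes $\bar\nu$ seasons in expectation. Summing the reflected Gaussian densities gives
$$P_r(y,z)\le Cr^{-q}e^{-\|y-z\|^2/(2r^2)}.$$
Partition $Z$ into $W$ equal cubes, whose sides lie in $[r/2,r]$, and let $D$ be the largest number of positions in one cube. Summing the last bound over cubes gives $\bar\nu\le CD$. Each count is binomial with mean $1$, so $\mathbf Ee^D\le We^{e-1}$ and $\mathbf ED\le\log W+2$.

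The expected horizon is thus at most $C\tau K\log(1/\epsilon)$. Truncation at eight times this value adds at most $1/8$ to the failure probability. Finally, $b\le\tau/\tau_0\le2b$ gives
$$\tau K\le C\big(\tau\epsilon^{-q}+\tau_0\epsilon^{-2-q}(\tau_0/\tau)^{q/2}\big).\qquad\square$$

**Proof of Proposition 7.** In this proof $C$ is absolute and independent of $\rho_0$. Put $r_1=10^6/\kappa$ and require $\rho_0\ge r_1$.

The function $\theta_i$ is concave, and it is at least $2\rho_\ell$ at $y=20\rho_\ell u_i/\|u_i\|$. By (6), this point is within $80\rho_\ell$ of every point where $\theta_i\ge0$. Therefore
$$\|\nabla\theta_i\|\ge1/80\qquad\text{whenever }0\le\theta_i\le\rho_\ell.\tag{14}$$

(a) Suppose that $s_{2^H-1}(\xi)=0$ and $\|\nabla F(\xi)\|<1/\rho_0$. Descend from the root, turning right exactly when the switch exceeds $1/2$. Let $i_\ell$ be the node visited at height $\ell$. Let $F^{\rm off}_\ell$ be the function at its unvisited child, and $F^{\rm end}$ the function at the final leaf. Define
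$$m_\ell=\min\{s_{i_\ell},1-s_{i_\ell}\},\qquad\pi_\ell=\prod_{\ell'>\ell}(1-m_{\ell'}),\qquad a_\ell=\pi_\ell\gamma_{i_\ell}\Gamma_\ell'(\theta_{i_\ell})\ge0.$$
Iterating (7) gives
$$\nabla F=\pi_0\nabla F^{\rm end}-\sum_\ell a_\ell\nabla\theta_{i_\ell}+\sum_\ell\pi_\ell m_\ell\nabla F^{\rm off}_\ell+\kappa\sum_\ell\nabla\langle\xi_\ell\rangle,\tag{15}$$
where terms with $a_\ell=0$ are read as zero.

*Step 1: Every switch on the path is close to $0$ or $1$.* We prove by downward induction on $\ell$ that
$$a_\ell\le320,\qquad\min\{\theta_{i_\ell},\rho_\ell-\theta_{i_\ell}\}\le641.\tag{16}$$
By (2), the second inequality implies $m_\ell\le C/\rho_\ell^2$. Suppose (16) holds at all heights above $\ell$. For large $\rho_0$, Lemma 6 then gives
$$\pi_\ell\ge1-\frac C{\rho_0^2}\ge\frac12,\qquad\sum_{\ell'>\ell}m_{\ell'}\|\nabla F^{\rm off}_{\ell'}\|\le C\sum_{\ell'\ge1}\frac{\ell'}{\rho_{\ell'}}\le\frac C{\rho_0}\le1.\tag{17}$$

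Consider block $\ell$ of (15). The functions $F^{\rm end}$ and $F^{\rm off}_{\ell'}$ with $\ell'\le\ell$ depend on this block only through convex combinations of leaf functions. Their coefficients sum to $\pi_\ell\le1$, so together they contribute a vector of norm at most $1.1$. By (14) and (17),
$$a_\ell/80\le1/\rho_0+1.1+1+\kappa\le4.$$
On the other hand, $\pi_\ell\gamma_{i_\ell}\ge\rho_\ell^2/2$ and (2) give
$$2a_\ell\ge\min\{\theta_{i_\ell},\rho_\ell-\theta_{i_\ell}\}-1.$$
This proves (16). Consequently (17) also holds for $\ell=0$.

*Step 2: The next key supplies a gradient.* The last switch vanishes, so the path does not end at the last leaf. It ends at some leaf $i-1$, and hence passes through node $i$ and turns left there. Let $\ell$ be the height of this node, and abbreviate
$$u=u_i,\qquad\theta=\theta_i,\qquad a=a_\ell,\qquad y=\xi_\ell,\qquad r=\|y\|,\qquad n=\langle y\rangle.$$
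The left turn implies $\theta\le\rho_\ell/2$, so (16) gives $\theta\le641$. By (15) and (17), the vector
$$V\triangleq-a\nabla\theta-\pi_0\Big(\frac un-\frac{(u^\top y)y}{n^3}\Big)+\frac{\kappa y}n$$
has norm at most $C/\rho_0$. For $r>0$, write $e=y/r$, so that
$$\nabla\theta=u-\Big(\frac12+\frac r{50\rho_\ell}\Big)e,\qquad u^\top e\le\frac{642}r+\frac12+\frac r{100\rho_\ell}.\tag{18}$$
There are three cases.

*Case 1: $r\le10^4$, or $r\le r_1$ and $u^\top y\le0$.* Put $\widehat u=u/\|u\|$. Since $r\le\rho_\ell$, (18) gives $a\,\widehat u^\top\nabla\theta\ge0$. Hence
$$-\widehat u^\top V\ge0.45/n^3-\kappa\,\widehat u^\top y/n.$$
This is at least $\kappa$ under the first alternative, and at least $0.45(1+r_1^2)^{-3/2}$ under the second.

*Case 2: $10^4<r\le r_1$ and $u^\top y>0$.* Now (18) gives $0<u^\top e\le0.6$. The component $u_\perp$ of $u$ orthogonal to $e$ therefore has norm at least $0.6$. The corresponding component of $V$ is $-(a+\pi_0/n)u_\perp$. Thus $\|V\|\ge0.3(1+r_1^2)^{-1/2}$.

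*Case 3: $r>r_1$.* By (18), $e^\top\nabla\theta\le642/r$. Therefore
$$e^\top V\ge\frac{\kappa r}n-\frac{320\cdot642}r-\frac{1.1}{n^3}\ge\frac\kappa2.$$

In every case $\|V\|$ is bounded below by a positive constant independent of $\rho_0$. This contradicts $\|V\|\le C/\rho_0$ when $\rho_0$ is large enough.

(b) By (6), all switches of height $\ell$ vanish near $\xi$. Thus $F_{\rm root}$ depends locally on $\xi_\ell$ only through a convex combination of leaf functions. With $r=\|\xi_\ell\|\ge r_1$ and $n=\langle\xi_\ell\rangle$, the radial derivative of $F$ in this block is at least
$$\kappa r/n-1.1/n^3\ge\kappa/2\ge1/\rho_0.\qquad\square$$

**Proof of Proposition 10.** Condition on the calendar and the target. This fixes the release schedule. Draw all keys independently from $\mathcal N(0,I_d/d)$; there are at most $M2^H$ of them. We may assume that every period is used, and we regard the output $\widehat x(\bar z)$ as query $N+1$.

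Define an *ideal run* in which the noise is untruncated and each reply is computed with the switches of all currently closed keys set to zero. These formulas make sense for all keys, admissible or not.

Consider a period with feature in cell $j$. Its ideal reply involves only common keys and keys of that cell. A leaf $i\ge1$ lies in the right subtree of node $i$, so all leaves $i>I_j$ have weight zero. The function at leaf $i$ involves only key $i+1$. Hence the only closed key that can enter the reply is key $I_j+1$. It enters linearly, with a coefficient of norm at most $\alpha$ that is determined by the query and the open keys.

By the definition of the epochs, this key, if it exists, is private. It occupies position $I_j+1$ during at most $t_0$ periods with feature in cell $j$. A period whose feature lies in no cell involves no closed key.

Now fix a query $t$ and a key $u$ that is closed at that time. An observer who knows all the other keys can reproduce the ideal run up to query $t$ from at most $t_0$ measurements of $u$ of the form in Lemma 9. By that lemma and (3), the true switch of $u$ is nonzero at this query with probability at most $2e^{-d/C}$.

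Let $E$ be the event that at least one of the following occurs:

- the true switch of a closed key is nonzero at some ideal query;
- some key is inadmissible;
- some Gaussian noise value leaves $[-1,1]$.

A union bound and the standard Gaussian and chi-square tail bounds give
$$\mathbb P(E)\le2(N+2)M2^He^{-d/C}+2Ne^{-1/(2\sigma^2)}\le1/20.$$
The last inequality holds for large $C_2$, because $\log((N+2)M2^H)\le C\Lambda$ and $d\ge\sigma^{-2}=C_2\Lambda$.

Couple the real noise to equal the Gaussian noise whenever the latter lies in $[-1,1]$, and use the same internal randomness in both runs. Outside $E$, induction on the period shows that the real and ideal runs coincide. If the target also lies in the core of an unfinished cell, the last switch of that cell vanishes at the output. Lemma 8 then gives $\chi>\epsilon$.

Remove the conditioning. The target lies in the core of an unfinished cell with probability at most $1/4+1/20=3/10$. It lies in a core with probability at least $9/10$. Its cell is therefore finished with probability at least $3/5$. □

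**Proof of Theorem 11.** Proposition 5 gives the upper bounds. Both claimed rates are at most $2p^2\epsilon^{-6-q}$, so for the lower bounds we may assume $N=\tau S\le2p^2\epsilon^{-6-q}$. We apply Proposition 10 three times.

*Specified season.* Take $k=1$ and the single cell centered at $\bar z$. Finishing it requires $2^{H-1}t_0$ periods with feature in that cell. The expected number of such periods is at most $N2^{-(H-1)q/2}$. Markov's inequality, (9) and (10) give
$$N\ge\tfrac35\,t_0\,2^{(H-1)(1+q/2)}=\widetilde\Omega(p^2\epsilon^{-6-q}).$$

*Second term of (11).* Take $k=1$ and the full partition. A finished cell must have received a season, so at most $S$ cells are finished. Hence $S/M\ge3/5$, and
$$N\ge\tfrac35\tau M=\widetilde\Omega(\tau\epsilon^{-q}).\tag{19}$$

*First term of (11).* For a large constant $C_3$, let $k\ge1$ be the least integer such that
$$\beta\triangleq(2^k-1)t_0/\tau\ge C_3\Lambda.$$
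If $k>H$, then $\tau=\widetilde\Omega(p^2\epsilon^{-6})$. In that case (19) gives $N=\widetilde\Omega(p^2\epsilon^{-6-q})$, which suffices.

Otherwise use the full partition for this $k$, and put $w=\lceil M\beta/8\rceil$. For large $C_3$ we have $2\le w\le M\beta/6$. Call a window of $w$ consecutive seasons *crowded* if at least $\beta$ of them lie in one cell. For a given cell and window, this has probability at most
$$\Big(\frac{ew}{M\lceil\beta\rceil}\Big)^{\lceil\beta\rceil}\le2^{-\beta}.$$
Extend the calendar beyond the horizon if necessary. The probability that a crowded window starts among the first $S$ seasons is at most $MS2^{-\beta}\le1/2$, for large $C_3$. By Proposition 10, there is a calendar with a finished cell and no such window.

On this calendar, each of the $2^{H-k}$ epochs has $(2^k-1)t_0$ periods in a single cell before the horizon. These periods belong to at least $\beta$ seasons. Since no window is crowded, the epoch meets more than $w$ seasons before the horizon, and so contains at least $w-1$ complete ones. Consequently,
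$$N\ge2^{H-k}(w-1)\tau\ge\frac{2^HMt_0}{32}\ge\frac{t_0}{32}\,2^{H(1+q/2)}\,2^{-kq/2}.$$
The minimality of $k$ gives
$$2^k\le2+2C_3\Lambda\tau/t_0=\widetilde O\big(\max\{1,\tau/\tau_0\}\big).$$
With (9) and (10), we conclude that
$$N=\widetilde\Omega\big(p^2\epsilon^{-6-q}\min\{1,\tau_0/\tau\}^{q/2}\big).$$
Together with (19), this proves (11). □
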